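\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}_n}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Stochastic Separation under Domination:\\ the Sharp Constants $2$ and $e^{1/e}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear corrector of an Artificial Intelligence (AI) system has to cut an erroneous situation off from all the correct ones, and the distribution of these situations is rarely known exactly. We ask how far data in $\R^n$ may deviate from a reference distribution before such separation fails. Suppose that the conditional density of each point, given all the others, is at most $D^n$ times the reference density. Gorban, Grechuk and Tyukin proved that, for the equidistribution in a ball and every $D$, exponentially many such points are linearly separable with high probability. We find the exact limits of this theorem outside the ball. It holds for the equidistributions in all convex bodies if and only if $D<2$, and for all log-concave distributions if and only if $D<e^{1/e}$. Above these constants we construct $n+2$ independent points that are inseparable with probability tending to one. For independent points in convex bodies and separation of groups of a fixed size $k$, the critical constant is $1+1/\sqrt{k}$. The results are asymptotic in $n$ and concern general linear classifiers.
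\end{abstract}

\begin{IEEEkeywords}
stochastic separation, error correction, domination, log-concave distribution, Brunn--Minkowski inequality, blessing of dimensionality
\end{IEEEkeywords}

\section{Introduction}

A mistake of a legacy AI system can be repaired without retraining if a hyperplane separates it from the situations that the system handles correctly. Stochastic separation theorems say that in high dimension such hyperplanes exist even for exponentially large random sets \cite{GT}. Real data, however, are clustered, filtered and dependent. A useful theorem should survive a large distortion of the model for which it was proved.

Gorban, Grechuk and Tyukin \cite{GGT} gave two results of this kind. The first responds to a question of Donoho and Tanner \cite{DT} through the Smeared Absolute Continuity (SmAC) condition. It allows the conditional densities of the points to exceed the uniform density in a Euclidean ball by a factor $D^n$, with arbitrary $D$ \cite[Proposition~1, Theorem~1]{GGT}. The second is a domination theorem. It applies to any reference family with exponential Fisher separability, but allows only a constant factor \cite[Theorem~5]{GGT}. It is natural to ask for both freedoms at once. Histograms and softmax outputs, for instance, live in a simplex rather than in a ball.

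Later work gives partial answers. Exponential Fisher separability fails for some log-concave distributions \cite[Example~4]{Opt}. Exponential linear separability holds for i.i.d.\ points from all of them, by the bound of Brazitikos, Giannopoulos and Pafis on the expected half-space depth \cite{BGP} and the slicing theorem of Klartag and Lehec \cite{KL}. Grechuk, Gorban, Mirkes and Tyukin \cite{OneShot} developed this into a theory of one-shot separation, including its stability under multiplicative perturbations of the density. These arguments estimate a probability for a pair of points, in which a factor $D^n$ costs $D^{2n}$. They give separability for some unspecified $D>1$.

We determine exactly which $D$ are admissible.
\begin{itemize}
\item Exponentially many points, possibly dependent, are linearly separable with high probability if the reference distribution is log-concave and $D<e^{1/e}\approx1.445$, or if it is uniform in a convex body and $D<2$ (Theorem~\ref{th:main} and Corollary~\ref{cor:main}).
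\item Neither constant can be improved, and above them separability may fail for $n+2$ independent points (Theorem~\ref{th:sharp}). This is the smallest possible number, since $n+1$ points in general position are always separable.
\item For any given family of convex bodies, one geometric quantity determines the critical $D$ to within $1$. For all polytopes with $e^{o(n)}$ vertices the critical value is exactly $2$ (Theorem~\ref{th:family}).
\item For independent points in convex bodies and groups of a fixed size $k$, the constant $2$ becomes $1+1/\sqrt k$ (Theorem~\ref{th:groups}).
\end{itemize}

The SmAC theorem rests on a result of B\'ar\'any and F\"uredi \cite{BF}: a polytope with few vertices occupies a tiny part of the ball. This fails in a simplex, which is spanned by $n+1$ points. Our substitute explains the constant $2$. Measure sets by the $n$th root of their relative volume. A typical data point lies next to a piece of the body of size about $1/D$ or more. We show that the convex hull of the data and such a piece must essentially fit into the body together. By the Brunn--Minkowski inequality, the hull then has size at most about $1-1/D$. It can capture a new point only if $1-1/D\ge1/D$. The main difficulty is that different points have different pieces, and Proposition~\ref{prop:common} resolves it. The slicing theorem is not used.

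\section{Dominated data}

A set of points is \emph{linearly separable} if none of them belongs to the convex hull of the others. A \emph{convex body} is a compact convex set with non-empty interior. A \emph{log-concave} distribution has a density $\rho$ on $\R^n$ such that $-\ln\rho$ is convex, the value $+\infty$ being allowed.

\begin{definition}
Let $\mu$ be a probability measure on $\R^n$ and $D\ge1$. Random points $\bx_1,\dots,\bx_M$ are \emph{$D$-dominated} by $\mu$ if, for every $i$, almost surely
\begin{equation}\label{eq:dom}
\Prob(\bx_i\in S\mid \bx_j,\ j\ne i)\le D^n\mu(S)
\end{equation}
for all Borel sets $S$.
\end{definition}

\begin{definition}
A family $\{\mu_n\}$ of measures on $\R^n$ \emph{tolerates} $D$ if there is $b>1$ such that $M\le b^n$ points $D$-dominated by $\mu_n$ are linearly separable with probability $1-o(1)$, uniformly over their joint distributions. The \emph{critical constant} $D^*$ of the family is the supremum of such $D$.
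\end{definition}

Note that
\begin{itemize}
\item the points need not be independent or identically distributed, and their own distributions need not be log-concave;
\item both definitions are affinely invariant, so whitening plays no role;
\item the equidistributions in balls have $D^*=\infty$ by \cite{GGT}.
\end{itemize}

\begin{example}[Selected data]
Draw independent points from $\mu$, each conditioned on its own event of probability at least $D^{-n}$, such as an error of a legacy system. These points are $D$-dominated by $\mu$.
\end{example}

\begin{example}[Randomly perturbed data]\label{ex:noise}
Fix points $\by_i$ of a convex body $K$ and $\sigma\in(0,1)$. Let $\bx_i=(1-\sigma)\by_i+\sigma\bxi_i$, where the $\bxi_i$ are independent and uniform in $K$. These points are $1/\sigma$-dominated by the equidistribution in $K$. For a ball this is \cite[Example~2]{GGT}.
\end{example}

\section{Geometric foundations of separation under domination}

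Below, $\B$ is the unit ball, $V_n$ is the Lebesgue measure, and
$$v(S)=V_n(S)^{1/n}.$$
The Brunn--Minkowski inequality reads $v(S+S')\ge v(S)+v(S')$ for non-empty compact sets. We write $N(S,S')$ for the least number of translates of $S'$ that cover $S$.

\subsection{Covering by ellipsoids}

Pisier \cite[Chapter~7]{Pisier} proved that there is an absolute constant $C_0$ such that every origin-symmetric convex body $G\subset\R^n$ has an ellipsoid $\El_0$ with
\begin{equation}\label{eq:pisier}
N(G,t\El_0),\ N(\El_0,tG)\le e^{C_0n/t}\quad\text{for all }t\ge1.
\end{equation}
All our ellipsoids are centred at the origin. Vritsiou \cite{Vritsiou} obtained such ellipsoids for non-symmetric bodies. We include a short derivation of the weak version that we need.

\begin{proposition}\label{prop:ell}
For every $\eta\in(0,1)$ there is $\delta=\delta(\eta)\in(0,1)$ such that every convex body $K\subset\R^n$ has an ellipsoid $\El$ with
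$$N(K,\eta\El)\le e^{\eta n},\qquad N(\delta\El,\eta K)\le e^{\eta n}.$$
\end{proposition}

\begin{proof}
Put the barycentre of $K$ at the origin. Let $t=(C_0+2)/\eta$, $G=K\cap(-K)$, and $S=K\cap(-tK)\subset tG$.

Let $\bx,\by$ be independent and uniform in $K$. The point $\bz=(\bx+t\by)/(1+t)$ has mean zero and a log-concave density $g$ supported in $K$. Jensen's inequality, applied twice, gives $\ln g(0)\ge\mathbb E\ln g(\bz)\ge-\ln V_n(K)$. Since $g(0)=(1+1/t)^nV_n(S)/V_n(K)^2$, we get the inequality of Milman and Pajor \cite{MP},
$$V_n(S)\ge(1+1/t)^{-n}V_n(K).$$

Take a maximal family of disjoint sets $\bz_i+tS$ with $\bz_i\in K$. They lie in $(1+t)K$, so there are at most $(1+1/t)^{2n}\le e^{2n/t}$ of them. By maximality, the sets $\bz_i+t(S-S)\subset\bz_i+2t^2G$ cover $K$. Now \eqref{eq:pisier} gives $N(K,2t^3\El_0)\le e^{\eta n}$ and $N(\El_0,tK)\le e^{\eta n}$. Take $\El=(2t^3/\eta)\El_0$ and $\delta=\eta^2/(2t^4)$.
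\end{proof}

\subsection{The common part of Minkowski averages}

Let $\Sigma$ be the set of weights $\lambda\in\R^M$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. The next proposition says that the Brunn--Minkowski bound nearly holds for an \emph{intersection} of many slightly enlarged Minkowski averages.

\begin{proposition}\label{prop:common}
Let $\eta,\delta\in(0,1)$, $\beta=\delta^4\eta/2048$, $n\ge n_0(\eta,\delta)$, and $M\le e^{\beta n}$. Let $L_1,\dots,L_M$ be convex bodies contained in an ellipsoid $\El$. Then $\Sigma$ is a union of at most $e^{\eta n}$ non-empty compact sets $\Lambda$, for each of which
$$Q_\Lambda=\bigcap_{\lambda\in\Lambda}\Big(\sum_j\lambda_jL_j+\delta\El\Big)$$
satisfies
$$v(Q_\Lambda)\ge e^{-\eta}\max_{\lambda\in\Lambda}\sum_j\lambda_jv(L_j).$$
\end{proposition}

The proof combines two known ideas: parametrisation of Minkowski sums by transport maps with a common source \cite{McCann,ADM}, and Maurey's random sampling of convex combinations \cite{Maurey}. It uses Caffarelli's theorem \cite{Caff}: the standard Gaussian measure $\gamma$, conditioned on a convex body, is the image of $\gamma$ under a $1$-Lipschitz gradient of a convex function.

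\begin{proof}
After a linear map, $\El=R\B$ with $R^2=\eta n$. Let $T_j:\R^n\to L_j$ be Caffarelli's map for $L_j$, and $T_\lambda=\sum_j\lambda_jT_j$. The density of $\gamma$ conditioned on $L_j$ is at most $e^{\eta n/2}/V_n(L_j)$. Let $\varphi$ be the density of $\gamma$. The change of variables formula \cite{McCann} gives $\det T_j'\ge e^{-\eta n/2}V_n(L_j)\varphi$ almost everywhere. Since $\det^{1/n}$ is concave on positive semidefinite matrices,
\begin{equation}\label{eq:det}
\det T_\lambda'\ge e^{-\eta n/2}\Big(\sum_j\lambda_jv(L_j)\Big)^n\varphi .
\end{equation}

Each inner product $(T_j(\bz),T_l(\bz))$ is a $2R$-Lipschitz function of $\bz$. Let $\Omega$ be the closed set on which all these $M^2$ functions are within $\delta^2R^2/8$ of their $\gamma$-means. By Gaussian concentration, for large $n$,
$$\gamma(\Omega)\ge1-2M^2e^{-\delta^4\eta n/512}\ge1/2.$$

Let $m=\lceil8/\delta^2\rceil$. If $j_1,\dots,j_m$ are independent indices with distribution $\lambda$, the expected squared $L^2(\gamma)$-distance from $T_\lambda$ to $\frac1m\sum_sT_{j_s}$ is at most $R^2/m$. Hence the $M^m\le e^{\eta n}$ sets
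$$\Lambda=\Big\{\lambda\in\Sigma:\Big\|T_\lambda-\frac1m\sum_{s=1}^mT_{j_s}\Big\|_{L^2(\gamma)}\le\frac R{\sqrt m}\Big\}$$
cover $\Sigma$. Let $\lambda,\lambda'\in\Lambda$ and $\bz\in\Omega$. Expanding the square and using $\sum_j|\lambda_j-\lambda'_j|\le2$, we obtain
$$\|T_\lambda(\bz)-T_{\lambda'}(\bz)\|^2\le\frac{4R^2}m+4\cdot\frac{\delta^2R^2}8\le\delta^2R^2.$$
Since $T_{\lambda'}(\bz)\in\sum_j\lambda_j'L_j$, it follows that $T_\lambda(\Omega)\subset Q_\Lambda$.

The map $T_\lambda$ is a Lipschitz gradient of a convex function. Almost every point has at most one preimage under it, because the Legendre transform of this function is differentiable almost everywhere in its domain. The area formula and \eqref{eq:det} give
$$V_n(Q_\Lambda)\ge\int_\Omega\det T_\lambda'\ge\tfrac12e^{-\eta n/2}\Big(\sum_j\lambda_jv(L_j)\Big)^n,$$
which implies the claim for large $n$.
\end{proof}

\subsection{Convex hulls of heavy points}

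Let $\mu$ be log-concave, with an upper semicontinuous density $\rho$. After an affine map, $\rho(0)=\max\rho=1$. For $u>0$ and $s\in(0,1]$ define
$$K_u=\{\rho\ge e^{-un}\},\qquad w(u)=v(K_u),$$
$$p(s)=\sup_{u>0}\,\big(w(u)-se^u\big).$$
The $K_u$ are convex bodies that contain $0$ and increase with $u$. By log-concavity,
\begin{equation}\label{eq:levels}
\sum_j\lambda_jK_{u_j}\subset K_{\sum_j\lambda_ju_j},\qquad K_U\subset UK_1\quad(U\ge1).
\end{equation}
Thus $w$ is concave, and $w(u)\le e^u$ because $\mu(K_u)\le1$. Since $\sqrt{\rho(\bx)}\le\rho(\bx/2)$, we also have
\begin{equation}\label{eq:tail}
\mu(\R^n\setminus K_U)\le e^{-Un/2}\int\sqrt\rho\le2^ne^{-Un/2}.
\end{equation}
For the equidistribution in $K$, the normalisation means $V_n(K)=1$ and $0\in K$. In this case $K_u=K$ for all $u$, and $p(s)=1-s$.

Fix $\eta,r\in(0,1)$. Take $\delta$ and $\El$ from Proposition~\ref{prop:ell} for the body $K_1$, and $\beta$ from Proposition~\ref{prop:common}. Note that $\beta\le\eta$ and that $\beta$ depends on $\eta$ only. Call a point $\by$ \emph{heavy} if
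\begin{equation}\label{eq:heavy}
v\big(K_u\cap(\by+\El)\big)\ge re^u
\end{equation}
for some $u\in\{1/n,2/n,\dots\}$, and \emph{light} otherwise.

\begin{proposition}\label{prop:heavy}
(a) Let $U$ be a positive integer and $\eta\le1/(2U)$. The light points of $K_U$ have $\mu$-measure at most $eUn\,e^{\eta n}r^n$. For an equidistribution, they are covered by at most $e^{\eta n}$ convex subsets of $K$, each of measure at most $er^n$.

(b) If $n\ge n_0(\eta)$ and $P$ is the convex hull of at most $e^{\beta n}$ heavy points, then
$$v(P+\eta K_1)\le e^{4\eta}p(e^{-6\eta}r).$$
\end{proposition}

\begin{proof}
(a) By \eqref{eq:levels}, $K_U$ is covered by at most $e^{\eta n}$ translates $E$ of $\El/2$. Let $\by\in E\cap K_U$ be light, and let $l\le Un$ be the least positive integer with $\by\in K_{l/n}$. Then $\rho(\by)\le e^{1-l}$. Since $E\subset\by+\El$, we also have $V_n(E\cap K_{l/n})<r^ne^l$. So each pair $(E,l)$ contributes at most $er^n$. For an equidistribution only $l=1$ occurs, and the corresponding sets $E\cap K$ form the cover.

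(b) Let the heavy points $\by_j$ satisfy \eqref{eq:heavy} at levels $u_j$. Apply Proposition~\ref{prop:common} to $L_j=(K_{u_j}-\by_j)\cap\El$. For each $\Lambda$, put
$$P_\Lambda=\Big\{\sum_j\lambda_j\by_j:\lambda\in\Lambda\Big\},\qquad u=\max_{\lambda\in\Lambda}\sum_j\lambda_ju_j.$$
By convexity of the exponential, $v(Q_\Lambda)\ge e^{-\eta}re^u$. For every $\lambda\in\Lambda$,
$$\sum_j\lambda_j\by_j+Q_\Lambda\subset\sum_j\lambda_j(\by_j+L_j)+\delta\El\subset K_u+\delta\El.$$
Hence $P_\Lambda+\eta K_1+Q_\Lambda$ is covered by at most $e^{\eta n}$ translates of $K_u+2\eta K_1$. By \eqref{eq:levels}, the latter body lies in $(1+2\eta)K_{u+2\eta}$. The Brunn--Minkowski inequality gives
\begin{align*}
v(P_\Lambda+\eta K_1)&\le e^{3\eta}w(u+2\eta)-e^{-\eta}re^u\\
&\le e^{3\eta}p(e^{-6\eta}r).
\end{align*}
It remains to add up the volumes over at most $e^{\eta n}$ sets $\Lambda$.
\end{proof}

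We now pass from volume to measure. To treat both classes of distributions together, put
$$q(D)=\begin{cases}D-1&\text{for equidistributions in convex bodies},\\ e\ln D&\text{for general log-concave distributions}.\end{cases}$$
Thus $q(D)=1$ at $D=2$ and at $D=e^{1/e}$, respectively.

\begin{proposition}\label{prop:measure}
Let $1\le D\le e$ and $c\ge1$. If a Borel set $S\subset K_U$ has $v(S)\le c\,p(1/D)$, then
$$D^n\mu(S)\le(nU+1)\big(c\,q(D)\big)^n.$$
\end{proposition}

\begin{proof}
For equidistributions this follows from $p(1/D)=1-1/D$. In general, let $\kappa=\ln D$ and $t=1-\kappa\in[0,1]$. We claim that for all $u,u'>0$,
$$m:=\min\{w(u),\,w(u')-e^{u'-\kappa}\}\le\kappa e^{u+t}.$$
Put $d=u'-u$. If $d\le t$, then $m\le(1-e^{-\kappa})e^{u'}\le\kappa e^{u+t}$. If $d>t$, then concavity of $w$ and $e^d\ge ed$ give
$$e^{u+t}\ge w(u+t)\ge m+\frac td\,e^{u+d-\kappa}\ge m+te^{u+t}.$$
This proves the claim. Taking the supremum over $u'$, we obtain $e^{-u}v(S\cap K_u)\le c\kappa e^t=c\,q(D)/D$ for all $u>0$. Substitute this into
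$$\mu(S)=\int_0^Une^{-un}V_n(S\cap K_u)\,du+e^{-Un}V_n(S\cap K_U).\qedhere$$
\end{proof}

\section{Separation theorem for dominated data}

\begin{theorem}\label{th:main}
For every $\varepsilon\in(0,1)$ there are $b>1$ and $n_0$, depending only on $\varepsilon$, with the following property. Let $n\ge n_0$, $M\le b^n$, and $1\le D\le2$. Let $\bx_1,\dots,\bx_M$ be $D$-dominated by a log-concave distribution $\mu$. Then, for each $i$,
$$\Prob\big(\bx_i\in\conv\{\bx_j:j\ne i\}\big)\le(e\ln D+\varepsilon)^n.$$
If $\mu$ is the equidistribution in a convex body, this probability is at most $(D-1+\varepsilon)^n$.
\end{theorem}

\begin{proof}
Choose an integer $U$ with $4e^{-U/2}\le\varepsilon/2$. Next, choose a positive $\eta\le\min\{1/(2U),1/50\}$ such that, for both functions $q$,
$$e^{5\eta}q(e^{10\eta}D)\le q(D)+\varepsilon/2\quad\text{for all }D\in[1,2].$$
Choose an integer $k$ with $e^{-k\eta}\le\varepsilon/2$. Put $b=e^\beta$, $r=e^{-4\eta}/D$, and $D'=e^{10\eta}D<e$.

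Call the configuration $\{\bx_j:j\ne i\}$ \emph{good} if it lies in $K_U$ and has fewer than $k$ light points. By \eqref{eq:dom} and \eqref{eq:tail}, it leaves $K_U$ with probability at most $M(\varepsilon/2)^n$. By Proposition~\ref{prop:heavy}(a), each $\bx_j$ is a light point of $K_U$ with probability at most $eUn\,e^{-3\eta n}$, conditionally on all other points. By successive conditioning, the probability that $k$ such points exist is at most
$$(M\,eUn\,e^{-3\eta n})^k\le e^{-k\eta n}\le(\varepsilon/2)^n$$
for large $n$.

Fix a good configuration, and let $S\subset K_U$ be its convex hull. For large $n$, there is a heavy point $\by_0\in K_U$, by \eqref{eq:tail} and Proposition~\ref{prop:heavy}(a). Let $P$ be the convex hull of $\by_0$ and the heavy points of the configuration. Then
$$S\subset P+\eta K_1+\sum_{j\ne i:\ \bx_j\text{ light}}[0,\bx_j-\by_0].$$

Suppose that a convex body $Q$ contains a translate of $[0,\theta\bz]$, and let $a$ be the $(n-1)$-volume of its projection along $\bz$. The length of the chords parallel to $\bz$ is concave on the projection, so $V_n(Q)\ge\theta\|\bz\|a/n$. Therefore
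$$V_n(Q+[0,\bz])=V_n(Q)+\|\bz\|a\le(1+n/\theta)V_n(Q).$$
Since $\eta K_1\supset(\eta/U)K_U$, this applies with $\theta=\eta/U$ to each of our segments in turn. Proposition~\ref{prop:heavy}(b) gives, for large $n$,
$$v(S)\le(1+nU/\eta)^{k/n}e^{4\eta}p(1/D')\le e^{5\eta}p(1/D').$$

By Proposition~\ref{prop:measure} for $D'$, we get $D^n\mu(S)\le(nU+1)(q(D)+\varepsilon/2)^n$. By \eqref{eq:dom}, the probability in the theorem is at most
$$(M+1)(\varepsilon/2)^n+(nU+1)(q(D)+\varepsilon/2)^n.$$
Since $b<2$ and $q(D)<2$, this is below $(q(D)+\varepsilon)^n$ for $n\ge n_0(\varepsilon)$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\mu$ be log-concave and $D<e^{1/e}$, or let $\mu$ be the equidistribution in a convex body and $D<2$. There are $b>1$ and $n_0$, depending only on $D$, such that for $n\ge n_0$ any $M\le b^n$ points $D$-dominated by $\mu$ are linearly separable with probability at least $1-b^{-n}$.
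\end{corollary}

\begin{proof}
Take $\varepsilon<1-q(D)$ in Theorem~\ref{th:main}, decrease $b$ so that $b^2(q(D)+\varepsilon)\le1$, and sum over $i$.
\end{proof}

The SmAC condition of \cite{GGT} restricts only convex sets. It also extends to an arbitrary body.

\begin{corollary}\label{cor:smac}
Let $A,C>0$, $B\in(0,1)$, and $2A>B$. Let $K$ be a convex body. Suppose that, for each $i$, almost surely
$$\Prob(\bx_i\in K\setminus S\mid\bx_j,\ j\ne i)\ge1-CB^n$$
for all convex $S$ with $V_n(S)\le A^nV_n(K)$. There are $b>1$ and $n_0$, depending only on $A,B,C$, such that for $n\ge n_0$ and $M\le b^n$ the points are linearly separable with probability at least $1-b^{-n}$.
\end{corollary}

\begin{proof}
Let $\mu$ be the equidistribution in $K$, and $D=\max\{1,B/A\}<2$. Parallel hyperplanes cut a convex $S\subset K$ into at most $1+\mu(S)/A^n$ convex parts of measure at most $A^n$. So the conditional probability of $\bx_i\in S$ is at most $C(B^n+D^n\mu(S))$.

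Take $\eta\in(0,1/2]$ with $e^\eta B<1$ and $\theta:=e^{4\eta}(D-e^{-10\eta})<1$, and let $r=e^{-4\eta}/D$. By Proposition~\ref{prop:heavy}(a), a point is light or outside $K$ with probability at most
$$CB^n+Ce^{\eta n}(B^n+e^{1-4\eta n}).$$
If all points other than $\bx_i$ are heavy and in $K$, then by Proposition~\ref{prop:heavy}(b) their hull contains $\bx_i$ with conditional probability at most $C(B^n+\theta^n)$. Both bounds are exponentially small, and the union bound finishes the proof.
\end{proof}

\section{Optimality of the constants}

\subsection{Inseparable sets of $n+2$ points}

Let $\Delta\subset\R^n$ be a simplex with vertices $\by_1,\dots,\by_{n+1}$ and barycentre $0$. Its gauge is $\|\bx\|_\Delta=\inf\{t>0:\bx\in t\Delta\}$.

\begin{proposition}\label{prop:simplex}
Fix $0<a'<a$, and let $\bxi_0,\dots,\bxi_{n+1}$ be independent and uniform in $\Delta$. With probability $1-o(1)$,
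$$a'\bxi_0\in\conv\{a\by_j+\bxi_j:1\le j\le n+1\}.$$
\end{proposition}

\begin{proof}
Let $m=n+1$, and let $\Pi$ be the orthogonal projection of $\R^m$ along $\mathbf1=(1,\dots,1)$. By affine invariance, we may take the $\by_j$ to be the columns of $\Pi$. Then $\bxi_j=\Pi\boldsymbol\zeta_j/s_j$, where the coordinates $\zeta_{ij}$ of $\boldsymbol\zeta_j$ are independent standard exponential variables and $s_j$ is their sum. We write $O_P$ for bounds in probability.

The $m\times m$ matrix with columns $\bxi_j/a$, $j\ge1$, is
$$W=a^{-1}\,\Pi\,(\zeta_{ij}-1)\operatorname{diag}(1/s_j).$$
An $m\times m$ matrix of independent centred entries with bounded fourth moments has expected operator norm $O(\sqrt m)$ \cite{Latala}. Also, $\min_js_j\ge m/2$ with probability $1-o(1)$. Hence $\|W\|=O_P(m^{-1/2})$, and $I+W$ is invertible with probability $1-o(1)$.

Put $\theta=a'/a$, $\lambda^0=\theta\bxi_0+\mathbf1/m$, and $\lambda=(I+W)^{-1}\lambda^0$. Since $\Pi W=W$, we have $\sum_j\lambda_j=1$ and
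$$\sum_j\lambda_j(a\by_j+\bxi_j)=a\,\Pi(\lambda+W\lambda)=a'\bxi_0.$$
It remains to show that $\lambda=\lambda^0-W\lambda^0+W^2\lambda$ has positive coordinates.

All coordinates of $\lambda^0$ are at least $(1-\theta)/m$, and $\|\lambda^0\|=O_P(m^{-1/2})$. Thus $\|W^2\lambda\|=O_P(m^{-3/2})$. Each row of $W$ consists of independent centred variables with fourth moments $O(m^{-4})$, and $W$ is independent of $\lambda^0$. Therefore
$$\mathbb E\Big[\sum_i(W\lambda^0)_i^4\;\Big|\;\lambda^0\Big]=O(m^{-3})\|\lambda^0\|^4,$$
and $\max_i|(W\lambda^0)_i|=O_P(m^{-5/4})$. Both corrections are negligible compared with $(1-\theta)/m$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $\mu_n$ be either the equidistribution in $\Delta$, with $q(D)=D-1$, or the log-concave distribution with density proportional to $e^{-n\|\bx\|_\Delta}$, with $q(D)=e\ln D$. Fix $D>1$.
\begin{enumerate}
\item[(a)] For every fixed $\tau\in(0,q(D))$ and large $n$, there are $n+2$ independent points, $D$-dominated by $\mu_n$, the first of which lies in the convex hull of the others with probability at least $(1-o(1))\min\{1,\tau^n\}$.
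\item[(b)] If $q(D)>1$, there are $n+2$ independent $D$-dominated points that are not linearly separable with probability $1-o(1)$. The same holds for $O(n\ln n)$ i.i.d.\ points.
\item[(c)] The family $\{\mu_n\}$ tolerates $D$ if and only if $q(D)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In both cases we take $\bx_j=a\by_j+\bxi_j$ for $j\ge1$. The independent point $\bx_0$ is drawn, with probability $\pi=\min\{1,\tau^n\}$, uniformly from $a'\Delta$, where $a'<a$. The estimate then follows from Proposition~\ref{prop:simplex}, and we only have to check domination.

For the equidistribution, rescale the reference body to $D\Delta$. Take $a=D-1$, $a'=\min\{1,\tau\}$, and $\bx_0$ uniform in $\Delta$. Then $\bx_0$ falls into $a'\Delta$ with probability $\pi$. Every point is uniform in a translate of $\Delta$ inside $D\Delta$, so \eqref{eq:dom} holds.

In the second case take $a'=\tau/e<a<\ln D$. The normalising integral is $n!\,n^{-n}V_n(\Delta)$. Since $n!\le e\sqrt n\,(n/e)^n$,
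\begin{equation}\label{eq:gauge}
\rho(\bx)\ge\frac{e^{n(1-\|\bx\|_\Delta)}}{e\sqrt n\,V_n(\Delta)}.
\end{equation}
For $j\ge1$ we have $\|\bx_j\|_\Delta\le1+a$, so the density of $\bx_j$ is at most $e\sqrt n\,e^{an}\rho$. The uniform density in $a'\Delta$ is at most $e\sqrt n\,e^{a'n}\tau^{-n}\rho$. With the remaining probability $1-\pi$, draw $\bx_0$ from $\mu_n$. Its density is then at most $(e\sqrt n\,e^{a'n}+1)\rho$. For large $n$, all the densities are below $D^n\rho$.

(b) Take $\tau=1$ in (a). The equal mixture of the $n+2$ distributions also has density at most $D^n\rho$. A sample of $\lceil2(n+2)\ln(n+2)\rceil$ points from it meets every component with probability at least $1-1/(n+2)$. Apply (a) to the first representatives of the components.

(c) By Corollary~\ref{cor:main} and (b), only the case $q(D)=1$ remains. Given $b>1$, take $\tau\in(1/b,1)$ in (a), and use $\lceil n\tau^{-n}\rceil$ independent copies of $\bx_0$. With probability $1-o(1)$, one of them is drawn from $a'\Delta$, and the first such copy lies in the hull of $\bx_1,\dots,\bx_{n+1}$. For large $n$ there are fewer than $b^n$ points in total.
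\end{proof}

Part (a) shows that the bases $D-1$ and $e\ln D$ in Theorem~\ref{th:main} are optimal for all $D$ up to the critical values. The restriction $2A>B$ in Corollary~\ref{cor:smac} is also optimal, because for $2A\le B$ all $2$-dominated points satisfy its probabilistic hypothesis with $C=1$. Finally, the points of the first construction, divided by $D$, have the form of Example~\ref{ex:noise}. Thus any noise level $\sigma>1/2$ guarantees exponential separability in every convex body, and no $\sigma\le1/2$ does so in the simplex. In the ball, every $\sigma>0$ is sufficient \cite{GGT}.

\subsection{The critical constant of a given family}

The simplex is not exceptional. In other polytopes we can remove the noise by averaging.

\begin{proposition}\label{prop:average}
Fix $0<a'<a$. Let $K\subset(n+1)\B$ be a convex body with barycentre $0$. Let $P\subset K$ be a polytope with at most $e^n$ vertices that contains the unit $\ell_1$-ball. For each vertex $\by$ of $P$ take $n^6$ points $a\by+\bxi$, where all the $\bxi$ are independent and uniform in $K$. With probability $1-o(1)$, the convex hull of these points contains $a'P$.
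\end{proposition}

\begin{proof}
By Hoeffding's inequality, a given coordinate of the mean of $n^6$ copies of $\bxi$ exceeds $(a-a')/n$ in absolute value with probability at most $2e^{-(a-a')^2n^2/8}$. So, with probability $1-o(1)$, for every vertex $\by$ the hull contains a point within $\ell_1$-distance $a-a'$ of $a\by$. Let $h_P$ be the support function of $P$. The support function of the hull is then at least $ah_P-(a-a')h_P=a'h_P$.
\end{proof}

Let $K^{(n)}\subset\R^n$ be convex bodies. Let $V(n,M)$ be the largest fraction of the volume of $K^{(n)}$ occupied by the convex hull of at most $M$ of its points, and put
$$\omega=\lim_{b\downarrow1}\ \limsup_{n\to\infty}V(n,b^n)^{1/n}\in[0,1].$$

\begin{theorem}\label{th:family}
With the convention $1/0=\infty$, the equidistributions in $K^{(n)}$ satisfy
$$\max\{2,1/\omega\}\le D^*\le1+1/\omega.$$
In particular, they tolerate every $D$ if and only if $\omega=0$. For polytopes with $e^{o(n)}$ vertices, $\omega=1$ and $D^*=2$.
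\end{theorem}

\begin{proof}
Corollary~\ref{cor:main} gives $D^*\ge2$. The bound $D^*\ge1/\omega$ is the argument of \cite{GGT}: separability fails with probability at most $MD^nV(n,M)$.

Let $D>1+1/\omega$ and $a=D-1$. Choose $a'<a$ and $\omega'<\omega$, both positive, with $a'\omega'\ge1$. Fix $b\in(1,e)$. For infinitely many $n$, the body $K=K^{(n)}$ contains a polytope $P$ with at most $b^{n/2}$ vertices and $v(P)\ge\omega'v(K)$. After an affine map, $K$ has barycentre $0$ and $\B\subset K\subset(n+1)\B$ \cite{KLS}. Enlarge $P$ by the $2n$ vertices of the unit $\ell_1$-ball.

Take the points of Proposition~\ref{prop:average} and one more independent point, uniform in $a'P$. Each of them is uniform in a subset of $DK$ of volume at least $V_n(K)$. So they are $D$-dominated by the equidistribution in $DK$. There are fewer than $b^n$ of them for large $n$, and they are inseparable with probability $1-o(1)$.
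\end{proof}

Thus the property $\omega=0$, which B\'ar\'any and F\"uredi established for balls, is necessary as well as sufficient for a separation theorem with arbitrary $D$.

\begin{example}[Independent Laplace attributes]
The product distributions with density proportional to $e^{-n\|\bx\|_1}$ have $D^*=e^{1/e}$. The lower bound is Corollary~\ref{cor:main}. For $D>e^{1/e}$, take $a'=1/e<a<\ln D$, and let $K=P$ be the unit $\ell_1$-ball. Estimate \eqref{eq:gauge} and the density bounds after it hold with $K$ in place of $\Delta$. Hence the points of Proposition~\ref{prop:average}, together with a uniform point of $a'K$, are $D$-dominated. These $2n^7+1$ points are inseparable with probability $1-o(1)$.
\end{example}

\section{Separation of groups of points}

One corrector may have to cut off several errors at once. For independent data in convex bodies, the critical constant can again be found exactly.

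For a random point $\bz\in\R^n$ with density $g$ and $\alpha>1$, put $H_\alpha(\bz)=(\int g^\alpha)^{-2/(n(\alpha-1))}$. We use the R\'enyi entropy power inequality \cite{BC,RS}: independent points satisfy
\begin{equation}\label{eq:epi}
H_\alpha\Big(\sum_i\bz_i\Big)\ge c_\alpha\sum_iH_\alpha(\bz_i),\qquad c_\alpha=\frac{\alpha^{1/(\alpha-1)}}e.
\end{equation}
Note that $c_\alpha\to1$ as $\alpha\downarrow1$.

\begin{theorem}\label{th:groups}
Fix a positive integer $k$.
\begin{enumerate}
\item[(a)] If $D<1+1/\sqrt k$, there are $b>1$ and $n_0$, depending only on $k$ and $D$, with the following property. Let $n\ge n_0$, and let $M\le b^n$ independent points be $D$-dominated by the equidistribution in a convex body. With probability at least $1-b^{-n}$, every group of at most $k$ points is strictly separated from the remaining points by a hyperplane.
\item[(b)] If $D>1+1/\sqrt k$, there are convex bodies and $e^{o(n)}$ independent points, $D$-dominated by their equidistributions, such that a given group of $k$ points has no such hyperplane with probability $1-o(1)$.
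\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the body $K$ have volume $1$ and barycentre $0$, so that $-K\subset nK$. Choose $\alpha>1$ and $\eta\in(0,1/2]$ with
$$\theta:=\sqrt{k/c_\alpha}\;e^{4\eta}(D-e^{-10\eta})<1,$$
and let $r=e^{-4\eta}/D$. By Proposition~\ref{prop:heavy}(a), all points are heavy except with probability at most $Me^{1-3\eta n}$.

Fix a group $I$ and condition on the other points, assuming that they are heavy. Let $P$ be their hull and $S=P+\eta K$. By Proposition~\ref{prop:heavy}(b), $v(S)\le e^{4\eta}(1-e^{-10\eta}/D)$. Suppose that a convex combination of the group lies in $P$. Round its weights to multiples $\lambda_i$ of $1/m$, where $m=\lceil kn/\eta\rceil$, keeping their sum and changing each by at most $1/m$. The combination moves by a vector in $(kn/m)K\subset\eta K$, so $\bz=\sum_{i\in I}\lambda_i\bx_i\in S$.

Now fix the weights $\lambda$. We have $H_\alpha(\lambda_i\bx_i)\ge\lambda_i^2/D^2$ for $\lambda_i>0$, and \eqref{eq:epi} gives $H_\alpha(\bz)\ge c_\alpha/(kD^2)$. By H\"older's inequality,
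$$\Prob(\bz\in S)\le\bigg(\frac{v(S)}{\sqrt{H_\alpha(\bz)}}\bigg)^{n(1-1/\alpha)}\le\theta^{n(1-1/\alpha)}.$$
There are at most $M^k$ groups and $(m+1)^k$ weight vectors for each. The union bound proves (a) for $b$ close to $1$.

(b) We first need a polytope that contains $\B$ and is barely larger. Let $h=n^{-1/4}$. For a unit vector $\by$, the cap $\{\bz:(\bz,\by)\ge h\}$ occupies the fraction $e^{-(1+o(1))\sqrt n/2}$ of the unit sphere. The sphere can be covered by equal caps with total relative area $O(n\ln n)$ \cite{BW}. So $J=e^{(1+o(1))\sqrt n/2}$ caps with centres $\by_j$ suffice. Then $P=h^{-1}\conv\{\pm\by_j\}$ contains $\B$. By the standard bound for Gaussian maxima, the mean of its support function over the sphere is at most
$$(1+o(1))\,h^{-1}\sqrt{2\ln(2J)/n}=1+o(1).$$
Urysohn's inequality bounds $v(P)/v(\B)$ by this mean.

Choose $1/\sqrt k<a'<a<D-1$, and use $(1+a)P$ as the reference body. Take the points of Proposition~\ref{prop:average} with $K=P$, and $k$ more independent points, uniform in $\B$. For large $n$ they are all $D$-dominated. With probability $1-o(1)$, the hull of the former points contains $a'\B$. The inner products of distinct points of the latter group have mean zero and variance at most $1/n$. So, with probability $1-o(1)$, the mean of this group has norm below $a'$ and lies in that hull.
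\end{proof}

\section{Conclusion}

Stochastic separation withstands an exponential distortion of any log-concave distribution, but the unlimited robustness found in \cite{GGT} depends on the geometry of the ball. The worst-case limit is $2^n$ for convex bodies and $e^{n/e}$ for log-concave distributions. Familiar models attain these limits: the simplex of histograms and independent Laplace attributes. In the extremal examples of Theorem~\ref{th:sharp}, the guaranteed size of a separable set falls from exponential to $n+1$ as $D$ crosses the critical value.

We have not optimised the base $b$ of the sample size. The value given by the proofs is extremely close to $1$, so the theorems locate the transition but give no practical estimates in moderate dimension. The best $b$ as a function of $D$, and an explicit non-iterative discriminant that works up to the critical constant, remain to be found.

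\begin{thebibliography}{99}

\bibitem{GT} A. N. Gorban and I. Y. Tyukin, ``Stochastic separation theorems,'' \emph{Neural Networks}, vol. 94, 2017.

\bibitem{GGT} A. N. Gorban, B. Grechuk, and I. Y. Tyukin, ``Augmented artificial intelligence: a conceptual framework,'' arXiv:1802.02172, 2018.

\bibitem{DT} D. Donoho and J. Tanner, ``Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing,'' \emph{Phil. Trans. R. Soc. A}, vol. 367, 2009.

\bibitem{Opt} B. Grechuk, A. N. Gorban, and I. Y. Tyukin, ``General stochastic separation theorems with optimal bounds,'' arXiv:2010.05241, 2020.

\bibitem{BGP} S. Brazitikos, A. Giannopoulos, and M. Pafis, ``Half-space depth of log-concave probability measures,'' arXiv:2201.11992, 2022.

\bibitem{KL} B. Klartag and J. Lehec, ``Affirmative resolution of Bourgain's slicing problem using Guan's bound,'' \emph{Geom. Funct. Anal.}, vol. 35, 2025.

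\bibitem{OneShot} B. Grechuk, A. N. Gorban, E. Mirkes, and I. Y. Tyukin, ``One-shot separation theorems,'' arXiv:2612.31976, 2026.

\bibitem{BF} I. B\'ar\'any and Z. F\"uredi, ``Approximation of the sphere by polytopes having few vertices,'' \emph{Proc. Amer. Math. Soc.}, vol. 102, 1988.

\bibitem{Pisier} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{Vritsiou} B.-H. Vritsiou, ``Regular ellipsoids and a Blaschke--Santal\'o-type inequality for projections of non-symmetric convex bodies,'' \emph{J. Funct. Anal.}, vol. 286, 2024.

\bibitem{MP} V. D. Milman and A. Pajor, ``Entropy and asymptotic geometry of non-symmetric convex bodies,'' \emph{Adv. Math.}, vol. 152, 2000.

\bibitem{McCann} R. J. McCann, ``A convexity principle for interacting gases,'' \emph{Adv. Math.}, vol. 128, 1997.

\bibitem{ADM} S. Alesker, S. Dar, and V. Milman, ``A remarkable measure preserving diffeomorphism between two convex bodies in $\R^n$,'' \emph{Geom. Dedicata}, vol. 74, 1999.

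\bibitem{Maurey} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{Caff} L. A. Caffarelli, ``Monotonicity properties of optimal transportation and the FKG and related inequalities,'' \emph{Comm. Math. Phys.}, vol. 214, 2000.

\bibitem{Latala} R. Lata{\l}a, ``Some estimates of norms of random matrices,'' \emph{Proc. Amer. Math. Soc.}, vol. 133, 2005.

\bibitem{KLS} R. Kannan, L. Lov\'asz, and M. Simonovits, ``Isoperimetric problems for convex bodies and a localization lemma,'' \emph{Discrete Comput. Geom.}, vol. 13, 1995.

\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, ``Entropy power inequality for the R\'enyi entropy,'' \emph{IEEE Trans. Inform. Theory}, vol. 61, 2015.

\bibitem{RS} E. Ram and I. Sason, ``On R\'enyi entropy power inequalities,'' \emph{IEEE Trans. Inform. Theory}, vol. 62, 2016.

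\bibitem{BW} K. B\"or\"oczky, Jr. and G. Wintsche, ``Covering the sphere by equal spherical balls,'' in \emph{Discrete and Computational Geometry: The Goodman--Pollack Festschrift}. Springer, 2003.

\end{thebibliography}

\end{document}
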